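\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\BB}{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A dichotomy for information disclosure\\ in networks with one sender}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender holds a tuple of strings. Each of several receivers holds some of these strings and needs some others, and all messages are public. We determine for which such networks the minimal disclosure of information about the tuple can be expressed through the Kolmogorov complexities of its subtuples. The criterion is combinatorial and can be checked in polynomial time. For every fixed network that satisfies it, the minimum is given by an explicit formula with logarithmic accuracy. For every other network there are two tuples with the same complexities, up to logarithmic terms, one of which requires disclosing about $n$ bits and the other at least about $3n/2$ bits. The constant $3/2$ is optimal. In the latter networks the disclosure and the lengths of the messages cannot always be minimized together. The classification of networks admitting a formula extends to an eavesdropper who knows one subtuple and is interested in another, and to lossless coding of memoryless sources.
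\end{abstract}

\section{Introduction}\label{s1}

Let a sender know a tuple of strings $\xx=(x_v)_{v\in V}$ and have a channel to each of $m$ receivers. Receiver number $j$ knows the strings with indices in a set $K_j\subseteq V$ and wants those with indices in $W_j\subseteq V$. We denote this receiver by $K_j\to W_j$, and we call the list of receivers a \emph{network}. The sender chooses one message for each receiver, and an eavesdropper reads all of them. The information that the messages contain about $\xx$ is the \emph{total disclosure}.

Vereshchagin~\cite{ver} posed two questions about such networks. First, how small can the disclosure be, and is its minimum determined by the \emph{profile} of $\xx$, that is, by the complexities of all subtuples? Second, can this minimum be reached when every message is as short as possible? He studied them for six networks:
\begin{center}
\begin{tabular}{lll}
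(a) $x\to y,\ w\to z$; & (b) $x\to y$; & (c) $x\to y,\ y\to x$;\\
(d) $x\to z,\ y\to z$; & (e) $x\to y,\ x\to z$; & (f) $x\to y,\ y\to z$.
\end{tabular}
\end{center}
For (b)--(f) the minimum is determined by the profile. Case (c) is the theorem on information distance~\cite{bglvz}, and case (d) is Muchnik's theorem on codes for two conditions~\cite{muchnik}. For (a) it is not determined by the profile. This follows from the work of Muchnik and Vereshchagin~\cite{vermuch}, who answered Shen's question whether any information processing problem has complexity that is not expressible through Kolmogorov complexities. The second question has a positive answer for (b), (c), (d) and a negative one for (e), (f)~\cite{ver}.

These results, like most of those in Shen's survey~\cite{shen}, concern particular networks. In Shannon's theory the corresponding problem is lossless source coding with side information at several decoders. It too has been solved in special cases; see~\cite{sgarro,hb,bz,uw}. We know of no earlier description, in either theory, of all networks for which a formula exists.

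We give such a description. We call a network \emph{wild} if it contains one of two configurations described in Definition~\ref{d:tame}, and \emph{tame} otherwise. This can be decided in polynomial time (Theorem~\ref{t:alg}). For every fixed network we prove the following, with logarithmic accuracy.
\begin{itemize}
\item If the network is tame, then for all tuples the minimal total disclosure equals an explicit maximum of sums of conditional complexities (Theorem~\ref{t:tame}).
\item If it is wild, then there are two tuples with the same profile whose minimal total disclosures are $n$ and at least $3n/2$ (Theorem~\ref{t:wild}). No larger constant works for all wild networks (Theorem~\ref{t:sharp}).
\item In every wild network, for some tuples, shortest messages are incompatible with minimal total disclosure (Theorem~\ref{t:sim}). In a tame network they are always compatible if the network is \emph{complete}, which means that each receiver asks for all that it could decode by imitating the others.
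\item Suppose that the eavesdropper knows one subtuple of $\xx$ and we measure only her information about another subtuple. Then a formula for the minimum exists exactly when a certain network with two more receivers is tame (Theorem~\ref{t:eve}). The case of network (b) answers both open questions of~\cite{ver} (Corollary~\ref{c:open}).
\item For memoryless sources over finite alphabets, the optimal rate of a common message is a function of the joint entropies exactly when the network is tame (Theorem~\ref{t:shannon}).
\end{itemize}

Section~\ref{s2} fixes the notation. Section~\ref{s3} defines the problem and recalls two known tools, cuts and Muchnik's hashing. The new results are proved in Section~\ref{s4}.

\section{Preliminaries}\label{s2}

We write $C(x|y)$ for plain conditional Kolmogorov complexity, and we put
\[
I(p:x)=C(x)-C(x|p),\qquad I(p:x|y)=C(x|y)-C(x|y,p).
\]
Logarithms are binary and $n\ge2$. The following facts can be found in~\cite{SUV}.
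\begin{itemize}
\item The chain rule: if $x,y$ have complexity $O(n)$, then for every $z$, of any length,
\[
C(x,y|z)=C(x|z)+C(y|x,z)+O(\log n).
\]
Hence $I(p:x,y)=I(p:x)+I(p:y|x)+O(\log n)$ for every $p$, and $I(x:y)=I(y:x)+O(\log n)$.
\item For an integer $r$, fewer than $2^r$ strings $x$ satisfy $C(x|y)<r$, and they can be enumerated given $y$ and $r$.
\item If a set of at most $2^r$ strings can be enumerated given $y$ and $O(\log n)$ more bits, then its elements have complexity at most $r+O(\log n)$ relative to $y$.
\end{itemize}
We say that $x$ is \emph{simple relative to} $y$ if $C(x|y)=O(\log n)$.

For $A\subseteq V$ let $x_A=(x_v)_{v\in A}$. When the tuple is clear, $C(B|A)$ stands for $C(x_B|x_A)$. The strings $x_v$ always have length $O(n)$. Constants in $O(\cdot)$ may depend on the network, but not on $n$, $\eps$ or the strings. In examples we use the same letter for a string and for its index.

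\section{Networks: definitions and previous results}\label{s3}

\subsection{Main definitions}

\begin{definition}[\cite{ver}]
A tuple $p=(p_1,\dots,p_m)$ is an \emph{$\eps$-transmission} for $\xx$ if $C(p_j|\xx)<\eps$ and $C(x_{W_j}|p_j,x_{K_j})<\eps$ for all $j$. Its total disclosure is $I(p:\xx)$.
\end{definition}

We say that \emph{the minimal disclosure equals} $g(\xx)$ if two conditions hold. Some $O(\log n)$-transmission of length $O(n)$ has disclosure at most $g(\xx)+O(\log n)$, and every $\eps$-transmission has disclosure at least $g(\xx)-O(\eps+\log n)$. We say that the minimal disclosure \emph{is not a profile function} if for arbitrarily large $n$ there are two tuples whose profiles agree up to $O(\log n)$ and whose minimal disclosures differ by $\Omega(n)$. This is what is shown for network (a) in~\cite{ver}.

The least possible complexity of $p_j$ is $C(W_j|K_j)$, up to $O(\eps+\log n)$. For most lower bounds we need less than a transmission. A string $p$ \emph{$\eps$-serves} the network if $C(x_{W_j}|p,x_{K_j})\le\eps+O(1)$ for all $j$. Every $\eps$-transmission, regarded as one string, has this property.

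\begin{definition}
A set $A\subseteq V$ \emph{violates} the receiver $K\to W$ if $K\subseteq A$ and $W\not\subseteq A$. A set is \emph{closed} if it violates no receiver. Intersections of closed sets are closed, so every $A$ has a least closed superset $A^+$, its \emph{closure}. A network is \emph{complete} if $K_j\cup W_j=K_j^+$ for all $j$.
\end{definition}

Networks (a)--(d) are complete, while (e) and (f) are not. If $p$ $\eps$-serves the network, then by applying the receivers one after another we get
\begin{equation}\label{e:closure}
C(x_{A^+}|p,x_A)=O(\eps+1)\quad\text{for all }A\subseteq V.
\end{equation}

\subsection{Chains of cuts}

A \emph{chain} is a sequence $A_1,\dots,A_l$ of non-closed sets with $A_i^+\subseteq A_{i+1}$ for $i<l$. Thus $l\le|V|$. We allow the empty chain. Put
\begin{equation}\label{e:L}
L(\xx)=\max_{A_1,\dots,A_l}\ \sum_{i=1}^l C(A_i^+|A_i),
\end{equation}
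where the maximum is over all chains. The next lemma iterates the cut bound of~\cite{ver}. It is the analogue of the acyclic bound in index coding; see~\cite{bbjk} and~\cite[Theorem~2]{uw}.

\begin{lemma}\label{l:cut}
If $p$ $\eps$-serves the network, then, up to $O(\eps+\log n)$, we have $I(p:x_{A^+})\ge C(A^+|A)$ for every $A$, and $I(p:\xx)\ge L(\xx)$.
\end{lemma}
\begin{proof}
With this accuracy, $I(p:x_S)$ is non-negative and monotone in $S$. By the chain rule and~\eqref{e:closure}, it grows by $I(p:x_{A^+}|x_A)=C(A^+|A)$ when $S$ grows from $A$ to $A^+$. For the second inequality, add these increments along a chain.
\end{proof}

\subsection{Muchnik's theorem}

The following result is proved in~\cite{muchnik} for two conditions. Its extension to more conditions is known~\cite[Section~3.3]{mrs}; we include a proof for completeness.

\begin{lemma}[Muchnik]\label{l:much}
Let $d$ be a constant, $|z|\le n$, and $C(z|y_i)\le r$ for $i=1,\dots,d$. Then there is a string $h$ of length at most $r$, simple relative to $z$, such that $C(z|h,y_i)=O(\log n)$ for all $i$.
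\end{lemma}
\begin{proof}
We may assume $r<n$. Let $\theta=n^{-c}/(2d)$, where $c$ is a large integer. Choose $t=(n+3)/\theta$ independent random functions from strings of length at most $n$ to strings of length $r+\lceil\log(1/\theta)\rceil+4$. Let $Z$ be a set of $M<2^{r+1}$ arguments. Call an element of $Z$ \emph{bad} if it collides with some other element of $Z$ under at least $t/d$ of the functions.

Reveal the $Mt$ values on $Z$ one by one. If $Z$ has at least $n^{-c}M$ bad elements, then at least $\theta Mt$ values repeat an earlier value of the same function. Each repetition has conditional probability at most $\theta/8$. So this event has probability at most $(e/8)^{\theta Mt}\le2^{-(n+3)M}$. There are at most $2^{(n+1)M}$ sets of size $M$. Hence for some family of functions the event occurs for no non-empty $Z$. Fix the first such family.

Let $Z_i$ consist of all arguments $z'$ with $C(z'|y_i)\le C(z|y_i)$. Its bad elements can be enumerated, so their complexity relative to $y_i$ is at most $C(z|y_i)-c\log n+O(\log n+\log c)$. For large $c$ this shows that $z$ is not bad in any $Z_i$. Therefore one of the functions separates $z$ from the other elements of all the sets $Z_i$. Let $h$ be the first $r$ bits of its value on $z$.
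\end{proof}

\begin{lemma}\label{l:hash}
Let $F\subseteq V$, $|p|=O(n)$ and $0\le r=O(n)$. There is a string $h$ of length at most $r+O(1)$, simple relative to $x_F$, such that for all $S\subseteq V$
\[
C(x_S,p,h)=\min\{C(x_S,p)+r,\ C(x_{S\cup F},p)\}+O(\log n).
\]
\end{lemma}
\begin{proof}
We may assume that $r$ is an integer. Take a shortest program for $x_F$ relative to $(x_S,p)$ and delete its last $r$ bits, or all bits if there are fewer. Call the result $d_S$. Apply Lemma~\ref{l:much} to $x_F$ and the conditions $(x_S,p,d_S)$, $S\subseteq V$. The upper bound is then immediate. For the lower bound, $C(x_S,p,h)$ is at least $C(x_{S\cup F},p)-|d_S|-O(\log n)$, and $|d_S|=\max\{0,C(x_F|x_S,p)-r\}$.
\end{proof}

We call $h$ an \emph{$r$-bit hash of $x_F$}.

\section{Main results}\label{s4}

\subsection{Tame and wild networks}

\begin{definition}\label{d:tame}
An \emph{obstruction of the first kind} is a pair of non-closed sets $A,B$ such that
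\[
A\cap B\text{ is closed},\qquad A^+\cap B^+\subseteq A.
\]
An \emph{obstruction of the second kind} is a triple of non-closed sets $A,B_1,B_2$ such that
\[
A\cap B_1\text{ and }A\cap B_2\text{ are closed},\qquad B_1^+\cap B_2^+\subseteq A.
\]
A network is \emph{wild} if it has an obstruction, and \emph{tame} otherwise.
\end{definition}

\begin{theorem}\label{t:alg}
Given $V$ and the list of receivers, one can decide in polynomial time whether the network is tame.
\end{theorem}
\begin{proof}
For each triple of receivers, not necessarily distinct, start with their known sets as $A,B_1,B_2$. While this changes something, add $(A\cap B_i)^+$ to both $A$ and $B_i$ for $i=1,2$, and add $B_1^+\cap B_2^+$ to $A$. If the three resulting sets are non-closed, they form an obstruction of the second kind.

Conversely, suppose such an obstruction exists, and start with three receivers violated by its three sets. Our sets never leave the corresponding sets of the obstruction. So they still violate these receivers at the end.

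For the first kind, start from pairs of receivers, add $(A\cap B)^+$ to both sets, and add $A^+\cap B^+$ to $A$.
\end{proof}

To construct messages we need a positive form of tameness. For a non-closed set $A$, let $\BB(A)$ be the family of non-closed sets $B$ such that $A\cap B$ is closed. A \emph{pivot} of $A$ is an element of $A^+\setminus A$ that belongs to $B^+$ for every $B\in\BB(A)$. One might expect that many sets $B$ are needed to rule out all possible pivots. The next lemma shows that, for a suitable $A$, two are enough.

\begin{lemma}\label{l:pivot}
A network is tame if and only if every non-closed set has a pivot. Every wild network has an obstruction of the first kind, or an obstruction of the second kind with $B_1\cup B_2\subseteq A^+$.
\end{lemma}
\begin{proof}
The set $A$ of an obstruction clearly has no pivot. Conversely, among non-closed sets without a pivot choose $A$ for which $X=A^+\setminus A$ has the least size. For each $a\in X$ there is $B_a\in\BB(A)$ with $a\notin B_a^+$. If $X=\{a\}$, then $A,B_a$ is an obstruction of the first kind.

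Let $|X|\ge2$. Fix $c\in X$ and put $A_c=A\cup\{c\}$. We will find $B\in\BB(A)$ with $B^+\subseteq A_c$. Doing this for two different elements $c$ gives the required obstruction of the second kind.

The set $A_c$ is non-closed and has closure $A^+$. By the choice of $A$, it has a pivot $a\in X$. Since $a\notin B_a^+$, the set $B_a\cap A_c$ is non-closed. Its intersection with $A$ is the closed set $B_a\cap A$. So $\BB(A)$ contains subsets of $A_c$. Choose such a subset $B$ with inclusion-minimal closure.

Suppose that $B^+\not\subseteq A_c$, and put $A'=A_c\cap B^+$. This set contains $B$, so its closure is $B^+$, and
\[
\varnothing\ne B^+\setminus A'\subseteq X\setminus\{c\}.
\]
Hence $A'$ has a pivot $b\in X\cap B^+$. Since $b\notin B_b^+$, the set $B_b\cap A'$ is non-closed. It is a subset of $A_c$, and its intersection with $A$ is the closed set $(B_b\cap A)\cap B^+$. Its closure lies in $B^+\setminus\{b\}$. This contradicts the choice of $B$.
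\end{proof}

\begin{remark}\label{r:ex}
If the closures of the non-closed sets are linearly ordered by inclusion, then the network is tame. Indeed, an obstruction would give $A^+\subseteq A$, or $B^+\subseteq A$ for some $B\in\BB(A)$, and both are impossible. This covers networks (b), (c), (e), (f). Network (d) is tame because $z$ is a pivot of every non-closed set. Network (a) has the obstruction $\{x\},\{w\}$.
\end{remark}

\subsection{The minimal disclosure in tame networks}

\begin{theorem}\label{t:tame}
In a tame network the minimal total disclosure equals $L(\xx)$. Moreover, for every $\xx$ there is an $O(\log n)$-transmission $p$ with
\[
C(p)\le L(\xx)+O(\log n),\qquad |p_j|\le C(K_j^+|K_j)+O(\log n)\quad(j=1,\dots,m).
\]
In particular, in a complete tame network the total disclosure and the complexities of all messages can be minimized simultaneously.
\end{theorem}

We plan the transmission one bit at a time, so that each bit decreases the bound~\eqref{e:L} by one. Logarithmic errors would ruin such a plan, so we first work with an exact model of the profile.

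A \emph{rank function} is a monotone integer-valued function $f$ on the subsets of $V$ that is submodular: $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$. We do not require $f(\varnothing)=0$. The value $f(S)$ models the complexity of $x_S$ together with the bits sent so far. According to Lemma~\ref{l:hash}, sending an $r$-bit hash of $x_F$ replaces $f$ by
\begin{equation}\label{e:op}
g(S)=\min\{f(S)+r,\ f(S\cup F)\}.
\end{equation}
For an integer $r\ge0$ this is again a rank function. If the minima for $S$ and $T$ are attained on terms of the same type, submodularity is immediate. Otherwise it follows from
\[
f(S)+r+f(T\cup F)\ge f(S\cup T\cup F)+f(S\cap T)+r.
\]

Put $e_f(A)=f(A^+)-f(A)$, and call $A$ \emph{unserved} if $e_f(A)>0$. The \emph{$f$-weight} of a chain is $\sum_i e_f(A_i)$. Let $L(f)$ be the maximal $f$-weight of a chain.

\begin{lemma}\label{l:step}
Let the network be tame, and let $f$ be a rank function with at least one unserved set. Put
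\[
F=\bigcap\{A^+\mid A\text{ is unserved}\},
\]
and define $g$ by~\eqref{e:op} with $r=1$. Then $e_g\le e_f$ and $L(g)\le L(f)-1$.
\end{lemma}
\begin{proof}
Say that $S$ \emph{spans} $X$ if $f(S\cup X)=f(S)$. By submodularity, this property passes to supersets of $S$, and it holds if and only if $S$ spans each element of $X$. We have $g(S)=f(S)$ if $S$ spans $F$, and $g(S)=f(S)+1$ otherwise. Hence $e_g\le e_f$. As the closure of an unserved set contains $F$,
\begin{equation}\label{e:drop}
e_g(A)=e_f(A)-1\quad\text{if $A$ is unserved and does not span $F$.}
\end{equation}

Let $S^\circ$ be the set of elements of $S^+$ spanned by $S$. Then $S\subseteq S^\circ\subseteq S^+$ and $f(S^\circ)=f(S)$. The map $S\mapsto S^\circ$ is monotone and idempotent. So its fixed points, which we call \emph{saturated} sets, are closed under intersection. A set $S$ is unserved if and only if $S^\circ$ is non-closed.

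Call a set \emph{basic} if it is inclusion-minimal among the non-closed saturated sets. Basic sets are unserved, and $S^\circ$ contains a basic set whenever $S$ is unserved. So $F$ is the intersection of the closures of the basic sets. Two distinct basic sets have closed intersection, by minimality. Therefore a pivot of a basic set $A$ lies in the closure of every basic set, and hence in $F$. The saturated set $A$ does not span its pivot. We conclude that \emph{no basic set spans $F$}.

Now take a chain $A_1,\dots,A_l$ of $g$-weight $L(g)$ in which all $e_g(A_i)$ are positive. If it is empty, then $L(g)=0\le L(f)-1$. Otherwise $A_1$ is unserved for $f$. If $A_1$ does not span $F$, then by~\eqref{e:drop} the $f$-weight of the chain is at least $L(g)+1$, as required.

Suppose that $A_1$ spans $F$. Then $g(A_1^\circ)=g(A_1)$. Choose a basic set $A\subseteq A_1^\circ$, and replace $A_1$ in the chain by the two sets $A$ and $A_1^\circ\cup A^+$. The second of them has closure $A_1^+$; we omit it if it is closed. The result is a chain. By submodularity of $g$,
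\[
g(A^+)-g(A)+g(A_1^+)-g(A_1^\circ\cup A^+)\ge g(A_1^+)-g(A_1^\circ)=e_g(A_1).
\]
So the new chain also has $g$-weight $L(g)$. Applying~\eqref{e:drop} to $A$, we see that its $f$-weight is at least $L(g)+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tame}]
The lower bound is Lemma~\ref{l:cut}. For the upper bound put
\[
f_0(S)=C(x_S)+c\lceil\log n\rceil\cdot|S|\,(2|V|-|S|).
\]
The profile is monotone and submodular up to $O(\log n)$. The function $|S|(2|V|-|S|)$ is strictly monotone, and it is strictly submodular on incomparable sets. So $f_0$ is a rank function if the integer constant $c$ is large enough, and $L(f_0)=L(\xx)+O(\log n)$.

Apply Lemma~\ref{l:step} repeatedly until no set is unserved. This takes at most $L(f_0)$ steps. The family of unserved sets can only shrink, so $F$ can only grow. Thus the steps form $l\le|V|+1$ stages, where stage $i$ consists of $r_i$ steps with the same set $F_i$, and
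\[
F_1\subsetneq\dots\subsetneq F_l,\qquad r_1+\dots+r_l\le L(f_0).
\]
Let $f_i$ be the function after stage $i$. It is obtained from $f_{i-1}$ by a single operation~\eqref{e:op} with $F=F_i$ and $r=r_i$. Using Lemma~\ref{l:hash} $l$ times, we get $r_i$-bit hashes $h_i$ of $x_{F_i}$ such that
\begin{equation}\label{e:model}
C(x_S,h_1,\dots,h_i)=f_i(S)+O(\log n)\quad\text{for all }S\text{ and }i.
\end{equation}

Consider receiver $j$. Let $i$ be the largest index with $F_i\subseteq K_j^+$, or $0$ if there is none. Then $e_{f_i}(K_j)=0$, since otherwise there would be a next stage with $F_{i+1}\subseteq K_j^+$. Put $H=(h_1,\dots,h_i)$. By~\eqref{e:model}, the tuple $x_{K_j^+}$ is simple relative to $(x_{K_j},H)$. Also $H$ is simple relative to $x_{K_j^+}$, so
\[
C(H|x_{K_j})\le C(K_j^+|K_j)+O(\log n).
\]
Lemma~\ref{l:much} gives a string $p_j$ of at most this length that is simple relative to $H$ and lets the receiver recover $H$ with $O(\log n)$ extra bits. All the strings $p_j$ are simple relative to $(h_1,\dots,h_l)$. Hence they are simple relative to $\xx$, and $C(p)\le L(\xx)+O(\log n)$. Finally, $I(p:\xx)\le C(p)+O(\log n)$.
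\end{proof}

\subsection{The minimal disclosure in wild networks}\label{s:wild}

\begin{theorem}\label{t:wild}
For every wild network and every $n$ there are tuples $\xx^0,\xx^1$ of strings of length $O(n)$ with the following properties. Their profiles agree up to $O(\log n)$. The minimal total disclosure for $\xx^0$ equals $n$. Every string $p$ that $\eps$-serves the network for $\xx^1$ satisfies
\[
I(p:\xx^1)\ge 3n/2-O(\eps+\log n).
\]
\end{theorem}

We first explain how to build tuples from an obstruction; this will be used three times. Fix an obstruction as in Lemma~\ref{l:pivot}. For the first kind put $B_1=A$, $B_2=B$ and $J=\{2\}$. For the second kind put $J=\{1,2\}$. Call $A$ and the sets $B_i$ with $i\in J$ the \emph{marked} sets. In both cases $B_1^+\cap B_2^+\subseteq A$, and any two marked sets have closed intersection. For $B_1,B_2$ in the second case, this holds because $B_1\cap B_2=(A\cap B_1)\cap(A\cap B_2)$. In particular, no marked set contains another.

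Let strings $u_i$ ($i\in J$) and $s_1,s_2,t_1,t_2$ be given, and write $u=(u_i)_{i\in J}$. Define $x_v$ to be the list of the following items:
\begin{equation}\label{e:place}
u_i\ \text{ if }v\notin B_i;\qquad
t_i\ \text{ if }v\notin B_{3-i}^+;\qquad
s_i\ \text{ if }v\notin A\cup B_{3-i}^+.
\end{equation}

\begin{lemma}\label{l:place}
The tuple~\eqref{e:place} has the following properties.
\begin{enumerate}
\item $x_S$ contains $u_i$ if and only if $S\not\subseteq B_i$. It contains at least one of $s_1,s_2$ if and only if $S\not\subseteq A$. If it contains $s_i$, then it contains $t_i$.
\item For $i=1,2$ the items of $x_{B_i^+}$ are exactly $u,s_i,t_i$. Hence $\xx$ contains all items.
\item For a receiver $K\to W$, every $t_i$ that occurs in $x_W$ occurs in $x_K$. If $K$ lies in at least two marked sets, then every item of $x_W$ occurs in $x_K$.
\end{enumerate}
\end{lemma}
\begin{proof}
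The first statement follows from~\eqref{e:place} and $B_1^+\cap B_2^+\subseteq A$. The tuple $x_{B_i^+}$ contains neither $s_{3-i}$ nor $t_{3-i}$, and $B_i^+$ lies in no marked set. This gives the second statement.

If $t_i$ does not occur in $x_K$, then $K$ lies in the closed set $B_{3-i}^+$, and so does $W$. Suppose now that at least two marked sets contain $K$. Then $A$ is among the marked sets containing $K$. Their intersection is closed, so it contains $W$. By the first statement, $x_W$ contains no $s_i$, and it contains no $u_i$ that is missing from $x_K$.
\end{proof}

We will take $(t_1,s_1)$ and $(t_2,s_2)$ to be a line and a point on it, a standard example of mutual information that cannot be extracted (see~\cite{common,SUV}). We need Vinh's incidence bound~\cite{vinh}. Mixing inequalities of this kind are applied to Kolmogorov complexity in~\cite{gr}.

\begin{lemma}\label{l:inc}
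For $P_1,P_2\subseteq\mathbb F_q^2$, the number of pairs $(t_1,s_1)\in P_1$, $(t_2,s_2)\in P_2$ with $s_2=s_1+t_1t_2$ is at most $|P_1||P_2|/q+\sqrt{q|P_1||P_2|}$.
\end{lemma}
\begin{proof}
Let $N(\ell)$ be the number of points of $P_2$ on a non-vertical line $\ell$. A random such line contains a given point with probability $1/q$, and two given points with probability at most $1/q^2$. So $N$ has mean $|P_2|/q$ and variance at most $|P_2|/q$. Thus $\sum_\ell(N(\ell)-|P_2|/q)^2\le q|P_2|$. Apply the Cauchy--Schwarz inequality to the lines in $P_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:wild}]
Identify $n$-bit strings with elements of $\mathbb F_{2^n}$. Choose $u_i$ ($i\in J$), $t_1,t_2,s_1$ so that their concatenation is incompressible. For $\lambda\in\{0,1\}$ let $\xx^\lambda$ be the tuple~\eqref{e:place} with
\begin{equation}\label{e:twist}
s_2=s_1+\lambda t_1t_2.
\end{equation}

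\emph{The profiles.} If $x_S$ contains both $s_1$ and $s_2$, then it contains $t_1,t_2$, and $s_2$ can be dropped. So $x_S$ is equivalent to a sublist of $(u,t_1,t_2,s_1)$ or of $(u,t_1,t_2,s_2)$, whose length does not depend on $\lambda$. Both lists are incompressible up to $O(\log n)$. Hence the profiles agree.

\emph{The tuple $\xx^0$.} Here $s_1=s_2$. Send $s_1+\sum_{i\in J}u_i$ to every receiver. We use Lemma~\ref{l:place}. A receiver whose known set lies in two marked sets needs nothing. Any other receiver misses at most one summand and so learns all of them, and it already has the $t_i$ that it needs. The disclosure is at most $n+O(\log n)$. For both values of $\lambda$, the tuple $x_{B_i^+}$ has an item that $x_{B_i}$ lacks, so
\begin{equation}\label{e:n}
C(B_i^+|B_i)\ge n-O(\log n)\qquad(i=1,2).
\end{equation}
By Lemma~\ref{l:cut}, our transmission is optimal.

\emph{The tuple $\xx^1$.} We omit terms $O(\eps+\log n)$. Put $Y_i=(t_i,s_i)$ and
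\[
\Delta=I(p:u,Y_1,Y_2),\qquad a_i=C(Y_i|u,p),\qquad b=C(Y_1,Y_2|u,p).
\]
Then $\Delta=I(p:\xx^1)$. Since $x_{B_i^+}$ is equivalent to $(u,Y_i)$, Lemma~\ref{l:cut} and~\eqref{e:n} give $I(p:u,Y_i)\ge n$. Also $C(Y_{3-i}|u,Y_i)=n$. By the chain rule,
\[
\Delta=I(p:u,Y_i)+C(Y_{3-i}|u,Y_i)-C(Y_{3-i}|u,Y_i,p)\ge2n-b+a_i.
\]
Hence $\Delta\ge2n-b+a$, where $a=(a_1+a_2)/2$.

From $u,t_1,t_2$ we can find $x_A$. With $p$ we then find $x_{A^+}$, which contains one of $s_1,s_2$, and~\eqref{e:twist} gives the other. Therefore $b\le2n$.

Apply Lemma~\ref{l:inc} to the sets $P_i=\{Y\in\mathbb F_{2^n}^2\mid C(Y|u,p)\le a_i\}$. The incident pairs in $P_1\times P_2$ can be enumerated given $u,p,a_1,a_2,n$, and $(Y_1,Y_2)$ is one of them. Thus
\[
b\le\max\{2a-n,\ a+n/2\}.
\]
If $b\le a+n/2$, then $\Delta\ge3n/2$. If $b\le2a-n$, then $\Delta\ge5n/2-b/2\ge3n/2$.
\end{proof}

The next theorem shows that $3/2$ cannot be replaced by a larger constant in Theorem~\ref{t:wild}.

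\begin{theorem}\label{t:sharp}
The network $x\to z$, $y\to z$, $\{z,w\}\to\{x,y\}$ is wild. For every tuple $\xx$ it has an $O(\log n)$-transmission with total disclosure at most $\frac32L(\xx)+O(\log n)$.
\end{theorem}
\begin{proof}
The sets $\{z,w\},\{x\},\{y\}$ form an obstruction of the second kind. Write $L=L(\xx)$, and choose $\xi,\eta\in[0,1]$ with $C(\xx|x_{\{x,z,w\}})=\xi L$ and $C(\xx|x_{\{y,z,w\}})=\eta L$. From now on we omit logarithmic terms. The chains $(\{x\},\{x,z,w\})$, $(\{y\},\{y,z,w\})$ and $(\{z,w\})$ show that
\[
C(z|x)\le(1-\xi)L,\qquad C(z|y)\le(1-\eta)L,\qquad C(x,y|z,w)\le L.
\]
Let $p$ consist of hashes for the sets $F_0=\{z\}$, $F_1=\{x,z\}$, $F_2=\{y,z\}$, $F_3=\{x,y,z\}$, of lengths
\[
r_0=\tfrac12(1-\xi)(1-\eta)L,\quad r_1=(1-\xi)L-r_0,\quad r_2=(1-\eta)L-r_0,\quad r_3=\xi\eta L.
\]
These numbers are non-negative and $r_1+r_2+r_3=L$. So the total length is at most $3L/2$. Four applications of Lemma~\ref{l:hash} give
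\[
C(x_S,p)=\min_{T\supseteq S}\psi(T),\qquad\text{where }\ \psi(T)=C(x_T)+\sum_{i:\,F_i\not\subseteq T}r_i.
\]
Hence $p$ is enough for a receiver $K\to W$ if $\psi(T\cup W)\le\psi(T)$ for all $T\supseteq K$. For the first two receivers this follows from $C(z|x)\le r_0+r_1$ and $C(z|y)\le r_0+r_2$. For the third it follows from
\[
C(x,y|z,w)\le r_1+r_2+r_3,\qquad \xi L\le r_2+r_3,\qquad \eta L\le r_1+r_3.
\]
It remains to send $p$ to all three receivers.
\end{proof}

\subsection{Shortest messages in wild networks}

For networks (e) and (f), Vereshchagin~\cite{ver} found tuples for which shortest messages disclose more than necessary. We show that such tuples exist in every wild network. Together with Theorem~\ref{t:tame}, this answers his second question for the total disclosure in all complete networks.

\begin{theorem}\label{t:sim}
For every wild network there is $c>0$ such that, for infinitely many $n$, some tuple $\xx$ of strings of length $O(n)$ has the following properties.
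\begin{enumerate}
\item There is an $O(\log n)$-transmission with total disclosure at most $3n+O(\log n)$.
\item Every $cn$-transmission with $C(p_j)\le C(W_j|K_j)+cn$ for all $j$ has total disclosure greater than $3n+cn$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $n$ be a large multiple of $10$. We use~\eqref{e:place} with empty $t_1,t_2$ and with $u_i,s_i$ of length $2n$. Thus $u$ has length $\ell=2n|J|$. The triple $(u,s_1,s_2)$ will satisfy a random constraint. We will see that two messages, each depending on only two components of the triple, cannot profit from this constraint.

\emph{The tuple.} A \emph{pattern} consists of a set $H$ of pairs $(q_1,q_2)$ and two sets $E_1,E_2$ of triples $(u,s,q)$. Here $|u|=\ell$, $|s|=2n$, the strings $q,q_1,q_2$ have length at most $3n$, and each of the three sets has at most $2^{\ell+2.1n}$ elements. The pattern \emph{covers} $(u,s_1,s_2)$ if there is $(q_1,q_2)\in H$ with $(u,s_i,q_i)\in E_i$ for $i=1,2$. We claim that there is a set $R$ of triples $(u,s_1,s_2)$ such that:
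\begin{itemize}
\item $|R|\ge2^{\ell+3n-1}$;
\item each pair $(u,s_1)$ and each pair $(u,s_2)$ has at most $2^{n+3}$ extensions in $R$;
\item a pattern that covers at most $2^{\ell+3.3n}$ triples covers at most $2^{\ell+2.4n}$ triples of $R$.
\end{itemize}
Put each triple into $R$ independently with probability $2^{-n}$. The first property holds with probability tending to $1$. By the Chernoff bound, a sum of independent indicators reaches a value $\tau$ that is at least six times its mean with probability at most $2^{-\tau}$. There are $2^{O(n)}$ pairs and $2^{O(n2^{\ell+2.1n})}$ patterns. So the union bound gives the other two properties, and the claim follows.

Take the first such $R$ and a triple in it of complexity at least $\ell+3n-1$. By the second property,
\[
C(u,s_1,s_2)=\ell+3n+O(\log n),\qquad C(u,s_i)=\ell+2n+O(\log n).
\]

\emph{The first statement.} By Lemma~\ref{l:place}, each receiver either needs nothing or knows $\ell$ bits of one of the incompressible pairs $(u,s_i)$. In the latter case $C(\xx|x_{K_j})\le3n+O(\log n)$. Lemma~\ref{l:much} gives one message of this length that is enough for all receivers.

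\emph{The second statement.} Suppose that $p$ is a counterexample, and put $\delta=cn+\log n$. Below, the constants in $O(\delta)$ do not depend on $c$. Since $C(p|\xx)=O(\delta)$, symmetry of information gives $C(p)\le3n+O(\delta)$.

For $i=1,2$ choose a receiver $K\to W$ violated by $B_i$, and let $q_i$ be a shortest program for its message. The set $K$ lies in no marked set other than $B_i$, because otherwise $W$ would lie in their closed intersection. The set $K\cup W$ lies in $B_i^+$ and in no marked set. So the items of $x_{K\cup W}$ are $u,s_i$, and $x_K$ lacks exactly one item of length $2n$. It follows that $C(W|K)=2n+O(\log n)$ and $C(q_i)=2n+O(\delta)$. Moreover, up to $O(\delta)$,
\[
C(q_i|u,s_i)=C(q_i,x_W|x_K)-C(W|K)\le C(q_i)-2n=0.
\]
Thus
\begin{equation}\label{e:q}
C(q_1,q_2)\le3n+O(\delta),\qquad C(q_i|u,s_i)=O(\delta)\quad(i=1,2).
\end{equation}

For an obstruction of the first kind, the first receiver knows $u$ and the second knows $s_2$. Therefore
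\begin{equation}\label{e:k1}
C(s_1|u,q_1)=O(\delta),\qquad C(u|s_2,q_2)=O(\delta).
\end{equation}
For the second kind we have $B_1^+\cup B_2^+\subseteq A^+$, so~\eqref{e:closure} gives $C(s_1,s_2|u,p)=O(\delta)$. Hence $C(p|u)\ge3n-O(\delta)$. This implies $I(p:u)=O(\delta)$, and so $I(q_i:u)=O(\delta)$. Then both $C(u,q_i)$ and $C(u,s_i,q_i)$ equal $\ell+2n+O(\delta)$. Therefore
\begin{equation}\label{e:k2}
C(s_1|u,q_1)=O(\delta),\qquad C(s_2|u,q_2)=O(\delta).
\end{equation}

Choose $c$ so small that, for large $n$, all these terms $O(\delta)$ are less than $0.1n$. Define a pattern as follows. The set $H$ consists of the pairs of complexity less than $3.1n$. The set $E_i$ consists of the triples $(u',s',q')$ with $C(q'|u',s')<0.1n$ and $C(s'|u',q')<0.1n$. For the first kind and $i=2$, replace the last condition by $C(u'|s',q')<0.1n$. These sets have the permitted sizes. By~\eqref{e:q} and either~\eqref{e:k1} or~\eqref{e:k2}, the pattern covers our triple.

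It covers at most $2^{\ell+3.3n}$ triples. For the second kind, choose $u$, then a pair in $H$, and then $s_1$ and $s_2$ in at most $2^{0.1n}$ ways each. For the first kind we have $\ell=2n$, and we choose $s_2$, then a pair in $H$, then $u$, then $s_1$. So the pattern covers at most $2^{\ell+2.4n}$ triples of $R$. They can be enumerated given $n$. Hence $C(u,s_1,s_2)\le\ell+2.4n+O(\log n)$, a contradiction.
\end{proof}

\subsection{An eavesdropper with a priori information}

Let $S,T\subseteq V$. Suppose that the eavesdropper knows $x_S$ and is interested in $x_T$, so that the disclosure is $I(p:x_T|x_S)$. The sets $S$ and $T$ may contain indices that no receiver mentions. As before, the sender knows the whole tuple. The private disclosure of~\cite{ver} is a special case with $S=\varnothing$.

For a network $N$, let $N_{S,T}$ be $N$ with the two additional receivers
\[
\varnothing\to S,\qquad S\cup T\to V.
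\]
Let $L_{S,T}$ be the function~\eqref{e:L} for $N_{S,T}$.

\begin{theorem}\label{t:eve}
If $N_{S,T}$ is tame, then the minimal disclosure $I(p:x_T|x_S)$ in $N$ equals
\[
L_{S,T}(\xx)-C(\xx)+C(T|S).
\]
If $N_{S,T}$ is wild, then this minimal disclosure is not a profile function.
\end{theorem}
\begin{proof}
Put $\kappa=C(\xx)-C(T|S)$; this number is determined by the profile. We omit terms $O(\eps+\log n)$.

Let $p'$ be an $\eps$-transmission in $N_{S,T}$. Send all of $p'$ to each receiver of $N$. The two additional receivers guarantee that $C(\xx|p')\le C(x_T|x_S,p')$. Hence
\[
I(p':x_T|x_S)\le I(p':\xx)-\kappa.
\]

Conversely, let $p$ $\eps$-serve $N$. Let $d$ be a shortest program for $\xx$ relative to $(p,x_S,x_T)$. Then $p'=(p,x_S,d)$ $\eps$-serves $N_{S,T}$. By the chain rule,
\[
C(\xx|p')\ge C(\xx|p,x_S)-|d|=C(x_T|p,x_S).
\]
Hence $I(p:x_T|x_S)\ge I(p':\xx)-\kappa$.

The lower bounds of Lemma~\ref{l:cut} and Theorem~\ref{t:wild} hold for every string that serves the network. So both statements follow from Theorems~\ref{t:tame} and~\ref{t:wild}.
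\end{proof}

Muchnik~\cite{crypto} found the least value of $I(p:y|s)$ over programs $p$ that map $x$ to $y$, using programs of exponential length. The two open questions of~\cite{ver} ask whether length polynomial in $n=\max\{|x|,|y|,|s|\}$ suffices, and what happens when the eavesdropper is interested in an arbitrary string $t$.

\begin{corollary}\label{c:open}
Let $x,y,s,t$ have length at most $n$. The least value of $I(p:t|s)$ over all programs $p$ that map $x$ to $y$ is
\[
\max\{0,\ C(y|x,s)-C(x,y|s,t)\}+O(\log n).
\]
With this accuracy it is attained by a program of length $O(n)$.
\end{corollary}
\begin{proof}
The extended network is $x\to y$, $\varnothing\to s$, $\{s,t\}\to V$. Its closed sets are $\{s\}\subset\{s,y\}\subset\{s,x,y\}\subset V$, so it is tame by Remark~\ref{r:ex}.

We compute~\eqref{e:L} up to $O(\log n)$. Replacing $A_1$ by the two sets $\varnothing$ and $A_1\cup\{s\}$ does not decrease the sum. So we may assume that the chain starts with $\varnothing$. After that it can contain only one set, which is $\{s,x\}$ or a superset of $\{s,t\}$. Hence
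\[
L_{S,T}=C(s)+\max\{C(y|x,s),\ C(x,y|s,t)\}.
\]
Subtracting $\kappa=C(s)+C(x,y|s,t)$ gives the stated value. The lower bound in Theorem~\ref{t:eve} was proved for all strings that serve the network, so it applies to all programs. An optimal message becomes a program after $O(\log n)$ bits are added.
\end{proof}

For $t=y$ we recover Muchnik's value $\max\{0,C(y|s)-C(x|s)\}$. The optimal message is simple to describe: it consists of $s$ and a hash of $(x,y)$. This does not contradict~\cite[Theorem~5]{crypto}, which concerns messages of smaller complexity than the eavesdropper's string.

\begin{remark}
Network (a) has fifteen notions of disclosure, one for each non-empty $T$, with $S=\varnothing$. Two of them are studied in~\cite{ver}. Exactly six of the fifteen are profile functions, namely those with $T\subseteq\{x,y\}$ or $T\subseteq\{z,w\}$. Indeed, for $T\subseteq\{x,y\}$ the closures of non-closed sets in $N_{\varnothing,T}$ are among $\{z,w\}\subset\{y,z,w\}\subset V$. If $T$ meets both pairs, then $\{x\},\{w\}$ is still an obstruction.

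The theorem also gives negative results for tame networks. In network (d), the minimal disclosure about a fourth string $t$ is not a profile function, because of the obstruction $\{z,t\},\{x\},\{y\}$.
\end{remark}

\subsection{Memoryless sources}

Let $X=(X_v)_{v\in V}$ be jointly distributed random variables with finite ranges. The sender sees $n$ independent copies of $X$ and sends one message of $\rho n$ bits to all receivers. Receiver $j$ knows the copies of $X_{K_j}$ and must find the copies of $X_{W_j}$. Let $\rho(X)$ be the infimum of the rates $\rho$ for which the error probability can be made to tend to $0$ as $n\to\infty$. Let $L_H(X)$ be the expression~\eqref{e:L} with Shannon entropy $H$ in place of $C$. In this subsection $I$ denotes Shannon's mutual information.

\begin{theorem}\label{t:shannon}
In a tame network $\rho(X)=L_H(X)$ for all $X$. There is an absolute constant $\gamma>1$ such that every wild network has sources $X^0,X^1$ with $H(X^0_S)=H(X^1_S)$ for all $S\subseteq V$, $\rho(X^0)=1$ and $\rho(X^1)\ge\gamma$.
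\end{theorem}
\begin{proof}
By Fano's inequality, \eqref{e:closure} holds for entropies with right hand side $o(n)$. So the proof of Lemma~\ref{l:cut} gives $\rho(X)\ge L_H(X)$ in every network.

With probability tending to $1$, the tuple $\xx$ formed by the $n$ copies satisfies $C(x_S)=nH(X_S)+o(n)$ for all $S$~\cite{SUV}. In a tame network, send a shortest program for the transmission of Theorem~\ref{t:tame}, together with the $O(\log n)$-bit decoding programs of all receivers. This takes $nL_H(X)+o(n)$ bits and proves the first statement.

For a wild network define $X^\lambda$ by~\eqref{e:place} and~\eqref{e:twist} over $\mathbb F_2$, with independent uniform bits $u_i,t_1,t_2,s_1$. As in the proof of Theorem~\ref{t:wild}, the entropies do not depend on $\lambda$, and $\rho(X^0)=1$.

Let $p$ be the message of a code of rate $\rho$ for $X^1$ with vanishing error. Put $Y_i=(t_i,s_i)$, $Y=(Y_1,Y_2)$ and $Q=(p,u^n)$, where the superscript $n$ denotes the $n$ copies. As in that proof, $H(Y^n|Q)\le2n+o(n)$ and $I(p:u^n,Y_i^n)\ge n-o(n)$. Since $u^n$ is independent of $Y^n$ and $H(p)\le\rho n$, we obtain
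\begin{equation}\label{e:sh}
I(Q:Y^n)\ge n-o(n),\qquad I(Q:Y^n|Y_i^n)\le(\rho-1)n+o(n)\quad(i=1,2).
\end{equation}

It remains to use the fact that $Y_1,Y_2$ have no common information in the sense of G\'acs and K\"orner~\cite{gk}. The eight values of $Y$ are the edges of a cycle whose vertices are the values of $Y_1$ and of $Y_2$. For a distribution $\mu$ on these edges put
\[
d(\mu)=3-H_\mu(Y),\qquad d_i(\mu)=1-H_\mu(Y|Y_i).
\]
These functions are continuous and non-negative. If $d_1=d_2=0$, then adjacent edges have equal probabilities, so $d=0$. Hence $d_1+d_2$ has a positive minimum on the compact set $\{d\ge1/2\}$. So for some absolute constant $c>0$,
\[
d\le\tfrac12+c\,(d_1+d_2).
\]
Apply this to the distribution of the $k$th copy of $Y$ given $Q$ and the previous copies. Average over the conditions and sum over $k$. The terms $d$ add up to $I(Q:Y^n)$. The terms $d_i$ add up to at most $n-H(Y^n|Q,Y_i^n)=I(Q:Y^n|Y_i^n)$, since additional conditions do not increase entropy. Now~\eqref{e:sh} gives $1\le\frac12+2c(\rho-1)$. We may take $\gamma=1+1/(4c)$.
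\end{proof}

\section{Open questions}

1) For which networks can the total disclosure and the complexities of all messages always be minimized together? By Theorems~\ref{t:tame} and~\ref{t:sim}, only tame networks that are not complete remain. Both answers occur among them. The answer is negative for (e) and (f)~\cite{ver}. It is positive for $x\to y$, $\{x,y\}\to z$, by the chain rule.

2) Is there a similar dichotomy when there are several senders and none of them knows the whole tuple?

3) For a given wild network, what is the largest ratio between the minimal total disclosures of two tuples with the same profile? What is the best constant $\gamma$ in Theorem~\ref{t:shannon}?

\end{document}
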